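# The Backpropagation Cost of Natural Policy Gradients: An Exact Minimax Error and a Trade-off with Fisher-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Advantage Transformation (RAT) computes a damped natural policy gradient from the $B$ per-sample gradients of a minibatch. We ask how many of these gradients can be saved. We consider all adaptive, randomized algorithms with black-box access to the policy, in the worst case over minibatches with at least $B$ parameters and a known bound $\kappa$ on the ratio of damped curvature to damping. Suppose an algorithm backpropagates $q$ advantage vectors, starting with the original one, and let $\beta=(B-q)/(B-1)$. We prove that the minimax relative error in the damped Fisher norm is exactly
$$\frac{(\kappa-1)\sqrt\beta}{1+\kappa\sqrt\beta}.$$
It is attained by RAT on a sketched minibatch with a larger damping and step size. We then allow Fisher-vector products as well. For $B\to\infty$ with $\beta\kappa\ge4$ fixed, reaching error $\varepsilon\le1/(10\kappa)$ takes $\Theta(\sqrt{\beta\kappa}\log(1/\varepsilon))$ products. In this regime, an algorithm that omits a constant fraction of the gradients needs as many products as conjugate gradients, up to a constant factor.

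## 1 Introduction

Natural policy gradients precondition the policy gradient by an inverse Fisher matrix (Kakade, 2001). There are two common ways to apply this inverse without using the structure of the network. Hessian-free methods run conjugate gradients (CG) on Fisher-vector products (Schulman et al., 2015). RAT (Sun, 2026) avoids those products. It collects all $B$ per-sample gradients of a minibatch, solves a $B\times B$ system to transform the advantages, and backpropagates the result.

For $p$ parameters, RAT stores $pB$ numbers and spends $O(pB^2)$ operations on a Gram matrix. Sun lists this cost as the method's first limitation and suggests low-rank approximation or sketching as a remedy. A sketched gradient is easy to obtain, since backpropagating any advantage vector returns the corresponding combination of per-sample gradients. One may therefore hope to use far fewer than $B$ well-chosen gradients, perhaps followed by a few CG steps.

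We determine how far this can go when only a bound $\kappa$ on the conditioning is known. Throughout, $p\ge B$, and $\beta$ is the fraction of gradients left out. Our contributions are as follows:

- We find the exact minimax error of backpropagation-only algorithms, for every $B$, $q$ and $\kappa$ (Theorem 1). When $\kappa>2+\sqrt{B-1}$, relative error $1/2$ requires all $B$ gradients.
- We give an optimal algorithm. It is an advantage transformation with damping multiplied by $1+\kappa\sqrt\beta$ and step size $1+\sqrt\beta$.
- We show that, for large $B$ and $\beta\kappa\ge4$, the gradients reduce the effective condition number for Fisher-vector products from $\kappa$ to order $\beta\kappa$, and no further (Theorem 2).

## 2 Related work

**Woodbury methods and sketching.** Goldshlager et al. (2025) analyze the regularized block Kaczmarz iteration on which RAT is based. Guzmán-Cordero et al. (2025) use Nyström approximations to reduce the cost of Woodbury natural gradient steps. Lacotte and Pilanci (2021) study CG with a sketched preconditioner and show that it is optimal among first-order methods using that preconditioner. LeJeune et al. (2022) show that sketching changes the effective ridge parameter. Epperly and Webber (2026) identify minimax optimal embeddings for sketch-and-solve and the randomized SVD. These works concern particular algorithms or families of algorithms. Our lower bounds allow any adaptive queries and any use of the answers.

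**Matrix-vector lower bounds.** Braverman et al. (2020) proved that randomized solvers for positive definite systems need $\sqrt\kappa/\operatorname{polylog}\kappa$ products. The closest work to ours is that of Dereziński, Epperly and Meyer (2026). They improve this bound to $(\tfrac14-o(1))\sqrt\kappa\log(1/\varepsilon)$. They also show that solving an $n\times n$ system to constant accuracy without the transpose takes $n/2$ products, even for an orthogonal matrix. Halikias et al. (2026) and Chen et al. (2026) study one-sided access further. Backpropagation supplies the opposite side: it multiplies *only* by the transpose. Orthogonal matrices are then easy, and the difficulty comes from conditioning.

**Position of this work.** Theorem 1 is an identity in finite dimensions. Its endpoints are the classical ratio $(\kappa-1)/(\kappa+1)$ for one gradient step (Kantorovich, 1948) and the exact solve of RAT. Theorem 2 extends the $\sqrt\kappa\log(1/\varepsilon)$ lower bound to algorithms that also receive a number of gradients proportional to the dimension. Its proof uses the hidden random matrix method of the papers above. It also uses the splitting of Peaceman and Rachford (1955), with the trace-free centering of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019).

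## 3 Preliminaries

**Damped natural policy gradients.** Let $H\in\mathbb R^{B\times p}$ hold the scores $\nabla_\theta\log\pi(a_i|s_i;\theta)^\top$ of a minibatch, and let $y\in\mathbb R^B$ hold its advantages. For a damping $\lambda>0$, put
$$F=H^\top H,\qquad A=\lambda I+F,\qquad b=H^\top y,\qquad g^*=A^{-1}b=H^\top(\lambda I+HH^\top)^{-1}y.$$
The vector $g^*$ is the first Kaczmarz iterate of RAT started from zero. Later increments have the same form, with $y$ replaced by a residual.

We measure errors in the norm $\|x\|_A^2=x^\top Ax$. A step $\hat g$ achieves the fraction $1-\|\hat g-g^*\|_A^2/\|g^*\|_A^2$ of the largest possible gain in the quadratic model $b^\top g-\frac12g^\top Ag$.

**Assumption 1 (Wide minibatch, bounded curvature).** We have $p\ge B\ge2$ and $\|F\|\le\Lambda$ for a known $\Lambda>0$. We write $\kappa=1+\Lambda/\lambda$.

Every pair $(H,y)$ arises in reinforcement learning. Take a contextual bandit with states $i=1,\dots,B$, actions $a=\pm1$, policy $\pi(a|i)\propto\exp(a\,h_i^\top\theta)$ and reward $ay_i$. At $\theta=0$, one sample per state gives the rows $(h_i^\top,y_i)$ up to known signs.

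**Query model.** There are two kinds of query.

- A *gradient query* $v\in\mathbb R^B$ returns $H^\top v$, the policy gradient for advantages $v$. Per-sample gradients are a special case.
- A *Fisher query* $u\in\mathbb R^p$ returns both $Hu$ and $Fu$.

A $(q,r)$-algorithm knows $y$, $\lambda$ and $\Lambda$, and begins with the gradient query $y$. It then makes at most $q-1$ further gradient queries and $r$ Fisher queries, adaptively and in any order. It may be randomized, has unlimited computation, and outputs any $\hat g\in\mathbb R^p$. Prescribing the first query costs an arbitrary algorithm at most one query. The information used by RAT corresponds to $(q,r)=(B,0)$, and plain CG has $q=1$.

Let $\mathcal E(q,r)$ be the infimum of all $\varepsilon$ for which some $(q,r)$-algorithm satisfies
$$\mathbb E\|\hat g-g^*\|_A^2\le\varepsilon^2\|g^*\|_A^2$$
for every $(H,y)$ obeying Assumption 1. Finally, define
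$$\rho(x)=\frac{x-1}{x+1}\qquad(x>0).$$

## 4 The Cost of Advantage Transformation

We first define a sketched form of RAT and show that it is exactly optimal without Fisher queries. We then add Fisher queries. All proofs are in the appendices.

### 4.1 Sketched Advantage Transformation

Fix $1\le q\le B$ and let $\beta=(B-q)/(B-1)$. If $y=0$, output zero. Otherwise:

1. Draw $S\in\mathbb R^{q\times B}$ with orthonormal rows. The first row is $y^\top/\|y\|$, and the others span a uniformly random subspace of $y^\perp$.
2. Obtain $H_S=SH$ with $q$ gradient queries.
3. Output
$$\hat g=(1+\sqrt\beta)\,H_S^\top\Big(\lambda(1+\kappa\sqrt\beta)I+H_SH_S^\top\Big)^{-1}Sy.\tag{1}$$

This is a vanilla policy gradient for a transformed advantage, and it needs only a $q\times q$ solve. At $q=B$ it equals $g^*$.

### 4.2 Exact Error of Direct Backpropagation

**Theorem 1 (Exact minimax error).** Under Assumption 1, for every $1\le q\le B$ and $\beta=(B-q)/(B-1)$,
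$$\mathcal E(q,0)=\frac{(\kappa-1)\sqrt\beta}{1+\kappa\sqrt\beta},$$
and the algorithm (1) attains this value.

Adaptive choice of the advantage vectors therefore gives no improvement. Error $1/2$ is attainable if and only if $(\kappa-2)\sqrt\beta\le1$, so only about a $1/\kappa^2$ fraction of the gradients can be omitted. For $B=1024$, the minibatch size in Sun's experiments, none can be omitted once $\kappa\ge34$.

> **Intuition.** Let the scores be orthogonal and of equal length, so that they span a subspace of curvature $\kappa\lambda$. The gradient $b$ can also have a component in a flat direction, of curvature $\lambda$, which calls for a step $\kappa$ times longer. After $q$ queries, a fraction $\beta$ of the curved subspace is still unseen and cannot be separated from the flat direction. A long step overshoots on that unseen part. The overshoot is affordable only when $\kappa\sqrt\beta$ is bounded.

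### 4.3 Trade-off with Fisher-Vector Products

**Theorem 2 (Effective condition number).** Fix $\kappa>1$, $\beta\in(0,1]$ and an integer $r\ge1$. Under Assumption 1, let $B\to\infty$ with $(B-q)/(B-1)\to\beta$.

(a) If $\beta\kappa\ge4$, then $\displaystyle\liminf\mathcal E(q,r)\ge\tfrac15\,\rho\big(\sqrt{\beta\kappa}\big)^{r}$.

(b) CG preconditioned by $\lambda I+H_S^\top H_S$ achieves $\displaystyle\limsup\mathcal E(q,r)\le2\kappa\,\rho\big(2+3\sqrt{\beta\kappa}\big)^{r-1}$.

For $x>1$ we have $2/x\le\log(1/\rho(x))\le2/(x-1)$. Hence, for $\beta\kappa\ge4$, the least number $r_\varepsilon$ of Fisher queries that achieves error $\varepsilon<1/5$ for all large $B$ satisfies
$$\frac{\sqrt{\beta\kappa}-1}{2}\log\frac1{5\varepsilon}\ \le\ r_\varepsilon\ \le\ 2+\Big(1+\frac32\sqrt{\beta\kappa}\Big)\log\frac{2\kappa}{\varepsilon}.$$
This gives $r_\varepsilon=\Theta(\sqrt{\beta\kappa}\log(1/\varepsilon))$ for $\varepsilon\le1/(10\kappa)$, with absolute constants. At $\beta=1$, the base $\rho(\sqrt\kappa)$ in (a) is exactly the Chebyshev rate of CG.

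The two theorems identify different thresholds. Without Fisher queries, the omitted fraction can be of order $1/\kappa^2$. With $O(\log(\kappa/\varepsilon))$ Fisher queries, it can be of order $1/\kappa$.

## 5 Illustration

The table evaluates Theorem 1 at $\kappa=100$. The last row is the largest fraction of the optimal quadratic gain that a backpropagation-only algorithm can guarantee in expectation.

| Omitted fraction $\beta$ | $1$ | $0.5$ | $0.1$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|---|---|
| Minimax error | 0.980 | 0.976 | 0.960 | 0.900 | 0.752 | 0.495 |
| Guaranteed gain | 3.9% | 4.7% | 7.9% | 19.0% | 43.4% | 75.5% |

Computing 90% of the gradients only doubles the guarantee of a single vanilla gradient.

## 6 Limitations and Conclusion

**Limitations.** The results concern the worst case for one minibatch. The hard Fisher matrices have rank about $B$, so sketching can still help when the numerical rank is small. The model counts gradient vectors rather than arithmetic operations, and it excludes methods that exploit the layers of a network. Theorem 2 is asymptotic in $B$. At constant accuracy, its two bounds differ by a factor of order $\log\kappa$.

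**Conclusion.** Given only a bound on the conditioning, a backpropagation-only method needs essentially all of the per-sample gradients that RAT computes. We found the exact price of omitting any number of them, and the rate at which Fisher-vector products compensate for the omission.

## Appendix A. Reduction to a Fixed Sketch

In all proofs we rescale so that $\lambda=1$ and $\Lambda=\kappa-1$. We write $n=B-1$ and $k=B-q$.

We use a standard consequence of invariance. If a Haar orthogonal matrix is probed adaptively from either side, then, given the answers, it is uniform among the orthogonal matrices consistent with them. The same holds for a uniformly random projection of fixed rank. Both statements follow by conditioning on one query at a time; compare Theorem 3.1 of Dereziński et al. (2026).

**Lemma 1.** Let $\varepsilon>\mathcal E(q,r)$ and $m\le p$. Let $(b,Z)\in\mathbb R^m\times\mathbb R^{n\times m}$ be random, with $b\ne0$ and $\|Z\|^2\le\Lambda$. Assume that $(b,OZ)$ has the law of $(b,Z)$ for every orthogonal $O$. Put $A=I+Z^\top Z$ and $g^*=A^{-1}b$. Then some randomized procedure, given $b$, the first $q-1$ rows of $Z$, and $r$ adaptive products with $Z^\top Z$, outputs $\hat g$ with
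$$\mathbb E\big[\|\hat g-g^*\|_A^2\,\big|\,b,A\big]\le\varepsilon^2\,b^\top A^{-1}b.$$

*Proof.* **Embedding.** First fix $(b,Z)$. Let $O$ be Haar and set
$$H=\begin{bmatrix}\sqrt{\delta\Lambda}\;b^\top/\|b\|\\ \sqrt{1-\delta}\;OZ\end{bmatrix},\qquad y=\frac{\|b\|}{\sqrt{\delta\Lambda}}\,e_1.$$
Pad $H$ with zero columns if $m<p$. Discarding the padded coordinates of an output cannot increase its error. We have $\|H\|^2\le\Lambda$ and $H^\top y=b$. Since $A\succeq I$, we also have
$$(1-\delta\Lambda)A\preceq I+H^\top H\preceq(1+\delta\Lambda)A.$$
Run a $(q,r)$-algorithm of error $\varepsilon'<\varepsilon$ on $(H,y)$. For sufficiently small $\delta$, independent of $(b,Z)$, it estimates $A^{-1}b$ with relative error at most $\varepsilon$.

**Simulation.** Since $b$ is known, it suffices to answer $q-1$ queries $v\mapsto Z^\top O^\top v$ and $r$ queries $u\mapsto(OZu,Z^\top Zu)$. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times(q-1)}$. We sample $O$ lazily, maintaining orthonormal vectors $x_i$ and their images $Ox_i$.

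- Suppose a gradient query has a nonzero component orthogonal to the $Ox_i$. Normalize that component and make it the next image. Its preimage must be uniform on the unit sphere of $\{x_i\}^\perp$. Generate the preimage by orthogonalizing and normalizing the next unused column of $\Gamma$.
- Suppose that, at a Fisher query, $Zu$ has a nonzero component orthogonal to the $x_i$. Normalize that component and make it the next $x_i$. Draw its image uniformly from the unit sphere orthogonal to the previous images.

The answers are $\sum_i\langle v,Ox_i\rangle Z^\top x_i$ and $\sum_i\langle Zu,x_i\rangle Ox_i$, and they have the correct joint law. Every $x_i$ is a combination of columns of $\Gamma$ and vectors $Zu$. All inner products among those vectors, and their images under $Z^\top$, are computable from $\Gamma$, $Z^\top\Gamma$ and the products $Z^\top Zu$. The simulation therefore needs only these data.

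**Rotation.** Now let $(b,Z)$ be random and independent of $\Gamma$. Choose an orthogonal $O_\Gamma$ such that $O_\Gamma\Gamma$ vanishes below row $q-1$, and run the simulation on $Z'=O_\Gamma^\top Z$. By invariance, $(b,Z')$ is independent of $\Gamma$. Moreover, $Z'^\top Z'=Z^\top Z$, and $Z'^\top\Gamma=Z^\top O_\Gamma\Gamma$ involves only the first $q-1$ rows of $Z$. ∎

## Appendix B. Proof of Theorem 1

Here $\beta=k/n$.

### B.1 Upper bound

Define
$$\eta=\frac1{1+\sqrt\beta},\qquad a=\frac{1+\kappa\sqrt\beta}{1+\sqrt\beta},\qquad\gamma=\frac{\eta\Lambda}{\kappa},\qquad\varepsilon=\frac{\Lambda\sqrt\beta}{1+\kappa\sqrt\beta}.$$
Direct substitution gives
$$a+\eta\Lambda=\kappa,\qquad\varepsilon=1-\frac1a=\frac{\gamma\sqrt\beta}{1-\gamma}.\tag{2}$$

The projection $Q=I-S^\top S$ satisfies $Qy=0$ and $\mathbb EQ\preceq\beta I$. By the Woodbury identity, (1) equals $\hat g=(aI+\eta H_S^\top H_S)^{-1}b$. With $z=QH\hat g$, this reads
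$$(aI+\eta F)\hat g=b+\eta H^\top z.\tag{3}$$
Split $\hat g=\bar g+\tilde g$ and $z=\bar z+\tilde z$ into means and centered parts. Put $d=H\bar g-\gamma\bar z$.

**The centered part.** Equation (3) gives $\tilde g=\eta(aI+\eta F)^{-1}H^\top\tilde z$. Since $a\ge1\ge\eta$, both $f/(a+\eta f)$ and $(1+f)/(a+\eta f)$ are nondecreasing in $f\ge0$. Bounding them by their values at $f=\Lambda$ yields
$$\langle\tilde z,H\tilde g\rangle\le\gamma\|\tilde z\|^2,\qquad\Lambda\|\tilde g\|_A^2\le\kappa\gamma^2\|\tilde z\|^2.\tag{4}$$
Because $Q$ is a projection,
$$\mathbb E\|z\|^2=\mathbb E\langle z,H\hat g\rangle\le\langle\bar z,H\bar g\rangle+\gamma\,\mathbb E\|\tilde z\|^2=\langle\bar z,d\rangle+\gamma\,\mathbb E\|z\|^2.$$
Also $\langle\bar z,d\rangle=\mathbb E\langle z,Qd\rangle\le\sqrt\beta\,\|d\|\,(\mathbb E\|z\|^2)^{1/2}$. Together with (2), these give
$$\gamma^2\,\mathbb E\|z\|^2\le\varepsilon^2\|d\|^2.\tag{5}$$

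**The mean.** Let $U=\Lambda I-F\succeq0$. Then $\Lambda A=\kappa F+U$, and the expectation of (3) gives
$$\Lambda b=\kappa H^\top d+aU\bar g.$$
For every $x$,
$$\Lambda(2b^\top x-x^\top Ax)=\kappa\big(2\langle d,Hx\rangle-\|Hx\|^2\big)+2a\,\bar g^\top Ux-x^\top Ux\le\kappa\|d\|^2+a^2\,\bar g^\top U\bar g.$$
Taking $x=g^*$ bounds $\Lambda\|g^*\|_A^2$ by the right-hand side. Hence
$$\begin{aligned}\Lambda\big(\|\bar g-g^*\|_A^2-\varepsilon^2\|g^*\|_A^2\big)&=\Lambda\big(\bar g^\top A\bar g-2b^\top\bar g+(1-\varepsilon^2)\|g^*\|_A^2\big)\\&\le\kappa\big(\|H\bar g-d\|^2-\varepsilon^2\|d\|^2\big)+\big((a-1)^2-\varepsilon^2a^2\big)\bar g^\top U\bar g\\&=\kappa\big(\gamma^2\|\bar z\|^2-\varepsilon^2\|d\|^2\big),\end{aligned}$$
where the last step uses (2). Adding the expectation of the second bound in (4) and applying (5),
$$\Lambda\big(\mathbb E\|\hat g-g^*\|_A^2-\varepsilon^2\|g^*\|_A^2\big)\le\kappa\big(\gamma^2\,\mathbb E\|z\|^2-\varepsilon^2\|d\|^2\big)\le0.\qquad∎$$

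### B.2 Lower bound

Assume $k\ge1$, since otherwise there is nothing to prove, and put $\nu=\sqrt{nk}$. Let $o_1,\dots,o_B$ be a Haar orthonormal basis of $\mathbb R^B$. Let $Z$ have rows $\sqrt\Lambda\,o_i^\top$ for $i\le n$, and let
$$b=\sum_{i=1}^B\zeta_io_i.$$
Here $\zeta_1,\dots,\zeta_n$ are standard Gaussian, and $\zeta_B^2$ has the chi-squared law with real parameter $\nu$. These variables are independent of each other and of the basis.

The pair $(b,Z)$ satisfies the hypotheses of Lemma 1. The matrix $A$ equals $1$ on $o_B$ and $\kappa$ on $o_B^\perp$, so
$$\mathbb E\,b^\top A^{-1}b=n/\kappa+\nu.$$

Take $\varepsilon>\mathcal E(q,0)$ and the procedure of Lemma 1. It observes $\mathcal D=(o_1,\dots,o_{q-1},b)$. Put $\bar A=\mathbb E[A\mid\mathcal D]$. Since $2b^\top\hat g-\hat g^\top\bar A\hat g\le b^\top\bar A^{-1}b$,
$$\mathbb E\|\hat g-g^*\|_A^2\ge\mathbb E\,b^\top A^{-1}b-\mathbb E\,b^\top\bar A^{-1}b.\tag{6}$$

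Let $\mathcal H=\{o_1,\dots,o_{q-1}\}^\perp$, and let $b'$ be the projection of $b$ onto $\mathcal H$. On $\mathcal H^\perp$ we have $\bar A=\kappa I$. The conditional law of $A$ is invariant under orthogonal maps of $\mathcal H$ that fix $b'$. Therefore $b'$ is an eigenvector of $\bar A$.

To find its eigenvalue, write $\|b'\|^2=X_1+X_2$, where $X_1=\sum_{i=q}^n\zeta_i^2\sim\chi_k^2$ and $X_2=\zeta_B^2\sim\chi^2_\nu$. The ratio $X_1/(X_1+X_2)$ is a Beta variable independent of $X_1+X_2$. The direction of $b'$ is uniform in $\mathcal H$ and independent of $\zeta$. Thus the ratio is independent of $\mathcal D$, and the eigenvalue is
$$\mathbb E\,\frac{\kappa X_1+X_2}{X_1+X_2}=\frac{\kappa k+\nu}{k+\nu}.$$
Since $\mathbb E\|b'\|^2=k+\nu$, the right-hand side of (6) equals
$$\frac k\kappa+\nu-\frac{(k+\nu)^2}{\kappa k+\nu}=\frac{k\nu(\kappa-1)^2}{\kappa(\kappa k+\nu)}.$$
Lemma 1 now implies
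$$\varepsilon^2\ge\frac{k\nu(\kappa-1)^2}{(\kappa k+\nu)(n+\kappa\nu)}=\frac{\beta(\kappa-1)^2}{(1+\kappa\sqrt\beta)^2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Now $k/n\to\beta$. The notation $o_P(1)$ denotes a term tending to zero in probability as $B\to\infty$.

### C.1 The hard distribution

Let $N=n+k$ and let $O$ be an $N\times N$ Haar orthogonal matrix. Take $Z$ to be $\sqrt\Lambda$ times its leading $n\times n$ block. Take $b$ uniform on the unit sphere of $\mathbb R^n$, independent of $O$. Lemma 1 applies, and we strengthen its procedure by revealing the entire first $q-1$ rows of $O$.

The orthogonal complement $\mathcal H\subset\mathbb R^N$ of these rows has dimension $2k$. Let $X$ project onto the span of the last $k$ rows of $O$. Given the revealed rows, $X$ is a uniformly random rank-$k$ projection of $\mathcal H$. Put $R=2X-I$ on $\mathcal H$.

Let $\iota:\mathbb R^n\to\mathbb R^N$ be the embedding in the first $n$ coordinates, and define the known map $M=\sqrt{1-1/\kappa}\,P_{\mathcal H}\iota$. Since $Z^\top Z=\Lambda(I-\iota^\top X\iota)$,
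$$A=\kappa(I-M^\top XM).\tag{7}$$
One product with $R$ therefore simulates one product with $Z^\top Z$.

Write $\overline{\operatorname{tr}}=\operatorname{tr}/(2k)$ for operators on $\mathcal H$, and define
$$T=P_{\mathcal H}(I-\iota\iota^\top)P_{\mathcal H},\qquad\Omega=I-MM^\top=\kappa^{-1}I+(1-\kappa^{-1})T.$$
Choose the unique $c\in[1/\kappa,1]$ for which
$$C=(cI-\Omega)(cI+\Omega)^{-1}$$
has trace zero. Then $\|C\|\le\rho(\kappa)<1$. Set $\sigma=\kappa c$ and $\psi=\overline{\operatorname{tr}}(C^2)$.

**Lemma 2.** We have
$$\psi\ge\rho(\sigma)^2,\qquad\sigma\ge\sqrt{\beta\kappa}-o_P(1),\qquad c\le\kappa^{-1}+\beta+o_P(1).$$

*Proof.* Almost surely, $T$ has $k$ zero eigenvalues and $k$ positive eigenvalues $t_i$. On $\ker T$, the operator $C$ equals $\rho(\sigma)$. Its other $k$ eigenvalues therefore average $-\rho(\sigma)$, which proves the first claim.

The $t_i$ are the squared cosines between a fixed $k$-dimensional subspace and a uniform $2k$-dimensional subspace. They have the law of the eigenvalues of $(G^\top G)^{-1}G_1^\top G_1$, where $G\in\mathbb R^{N\times k}$ is standard Gaussian and $G_1$ consists of its first $2k$ rows. Denoting the rows of $G$ by $G_{i:}$, we get
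$$\frac1k\sum_i\frac1{t_i}=1+\frac1k\sum_{i>2k}G_{i:}(G_1^\top G_1)^{-1}G_{i:}^\top=\frac1\beta+o_P(1).$$
Indeed, each of the $n-k$ summands is a ratio $\chi_k^2/\chi_{k+1}^2$ of independent variables and tends to $1$ in $L^1$.

The corresponding eigenvalues $\omega_i$ of $\Omega$ satisfy $\omega_i\ge t_i$. The function $\rho$ is increasing and concave, so
$$\rho(1/\sigma)=-\rho(\sigma)=\frac1k\sum_i\rho(c/\omega_i)\le\rho\Big(\frac ck\sum_i\frac1{t_i}\Big).$$
Thus $1/\sigma\le(\sigma/\kappa)(1/\beta+o_P(1))$, proving the second claim.

Finally, $\omega\mapsto(c-\omega)/(c+\omega)$ is convex, so $\operatorname{tr}C=0$ implies $c\le\overline{\operatorname{tr}}\,\Omega\le\kappa^{-1}+\overline{\operatorname{tr}}\,T$. Each $\|P_{\mathcal H}e_i\|^2$ concentrates at $2k/N$. Hence $\overline{\operatorname{tr}}\,T=k/N+o_P(1)\le\beta+o_P(1)$. ∎

**A fixed-point form of the solution.** Put
$$x=\kappa XMg^*,\qquad d=-\kappa(I-X)Mg^*,\qquad w=cx-d.$$
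By (7), $\kappa g^*=b+M^\top x$. Applying $M$ gives $d=\Omega x-Mb$. Therefore
$$Rw=cx+d=(cI+\Omega)x-Mb.$$
Solve this for $x$, and use $w=2cx-Rw$ and $2c(cI+\Omega)^{-1}=I+C$. The result is
$$w=CRw+\xi_0,\qquad g^*=g_0+LRw,\tag{8}$$
where
$$\xi_0=(I+C)Mb,\qquad L=\frac{M^\top(I+C)}{2\sigma},\qquad g_0=\frac b\kappa+LMb$$
are all known before any product is made.

Let $\phi=\overline{\operatorname{tr}}\big((I+C)^2(I-\Omega)\big)$. Keeping only the contribution of $\ker T$ gives
$$\phi\ge\frac{2(1-1/\kappa)\sigma^2}{(\sigma+1)^2}.\tag{9}$$
The vector $b$ is uniform and independent of $M$, so bounded quadratic forms in $b$ concentrate. Using also $MM^\top\preceq I$ and $\operatorname{tr}C=0$, we obtain
$$\overline{\operatorname{tr}}(L^\top L)=\frac\phi{4\sigma^2},\qquad\|\xi_0\|^2=2\beta\phi+o_P(1),\qquad b^\top g_0\le\frac1\kappa+\frac\beta\sigma+o_P(1).\tag{10}$$

### C.2 Progress made by one query

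Consider any fixed number of adaptive products $v_j=Ru_j$. The space $\mathcal K_j=\operatorname{span}\{u_i,v_i:i\le j\}$ is invariant under $R$, and $R$ is known on it. We may therefore assume that $u_j$ is a unit vector orthogonal to $\mathcal K_{j-1}$.

Almost surely, each query adds one dimension to $\mathcal K_j$ from each eigenspace of $R$. Given the past, $R$ is thus a uniformly random trace-zero symmetric orthogonal map on $\mathcal K_{j-1}^\perp$. It follows that $\langle u_j,v_j\rangle=o_P(1)$. The rest of $v_j$ has a uniform direction orthogonal to $\mathcal K_{j-1}$ and $u_j$. Consequently, for every bounded vector $h$ and bounded operator $D$ known before the answer $v_j$,
$$\langle h,v_j\rangle=o_P(1),\qquad\langle v_j,Dv_j\rangle=\overline{\operatorname{tr}}\,D+o_P(1).\tag{11}$$

Define
$$a_j=\langle u_j,\xi_{j-1}\rangle,\qquad\xi_j=\xi_{j-1}-a_ju_j+a_jCv_j.$$
For fixed $j$, these quantities are bounded. Since $\xi_j=\xi_{j-1}-a_j(I-CR)u_j$, equation (8) gives, for every $J$,
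$$g^*=g_0+\sum_{j=1}^Ja_jLv_j+LR(I-CR)^{-1}\xi_J.\tag{12}$$

**Lemma 3.** For each fixed $j\ge1$,
$$\|P_{\mathcal K_j}\xi_j\|=o_P(1),\qquad\|\xi_j\|^2=\|\xi_{j-1}\|^2-(1-\psi)a_j^2+o_P(1).$$

*Proof.* The vector $\xi_{j-1}-a_ju_j$ is orthogonal to $u_j$. Its projection on $\mathcal K_{j-1}$ is $o_P(1)$ by induction, and its inner product with $v_j$ is $o_P(1)$ by (11). Also by (11), $Cv_j$ is asymptotically orthogonal to $\mathcal K_{j-1}$, to $u_j$ and to $\xi_{j-1}$. It is asymptotically orthogonal to $v_j$ because $\operatorname{tr}C=0$. Finally, $\|Cv_j\|^2=\psi+o_P(1)$. Both claims follow. ∎

### C.3 Proof of the lower bound

Take any procedure making $r$ products. Since $a_j^2\le\|\xi_{j-1}\|^2$, Lemma 3 gives
$$\|\xi_r\|^2\ge\psi^r\|\xi_0\|^2-o_P(1).$$
Let $\hat g$ be its output. We bound the Euclidean error from below. Because $\|g^*\|\le1$, for this purpose we may first project $\hat g$ onto the unit ball.

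After $\hat g$ has been chosen, continue querying for the sake of the analysis. For $j>r$, take $u_j$ along the component of $\xi_{j-1}$ orthogonal to $\mathcal K_{j-1}$, choosing it arbitrarily if that component vanishes. By Lemma 3,
$$a_j^2=\|\xi_{j-1}\|^2+o_P(1)=\psi^{j-1-r}\|\xi_r\|^2+o_P(1).$$

By (11), the terms $a_jLv_j$ with $j>r$ are asymptotically orthogonal to each other and to every bounded vector known at time $r$. Their squared norms are $a_j^2\,\overline{\operatorname{tr}}(L^\top L)+o_P(1)$. The last term in (12) has norm at most $K_\kappa\,\rho(\kappa)^{J-r}+o_P(1)$, where $K_\kappa$ depends only on $\kappa$. Letting first $B$ and then $J$ tend to infinity yields
$$\|\hat g-g^*\|^2\ge\overline{\operatorname{tr}}(L^\top L)\,\|\xi_0\|^2\,\frac{\psi^r}{1-\psi}-o_P(1).$$
The same expansion, paired with $b$, gives $b^\top g^*=b^\top g_0+o_P(1)$.

Now use $A\succeq I$, equations (9) and (10), and Lemma 2. Since $1-\rho(\sigma)^2=4\sigma/(\sigma+1)^2$,
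$$\|\hat g-g^*\|_A^2\ge\frac{\beta(1-1/\kappa)^2\sigma}{2(\sigma+1)^2}\,\rho(\sigma)^{2r}-o_P(1).$$
Assume $\beta\kappa\ge4$. Then $\kappa\ge4$, $\sigma\ge2-o_P(1)$ and $c\le5\beta/4+o_P(1)$. Therefore
$$\frac1\kappa\le\|g^*\|_A^2\le\frac\beta\sigma\Big(1+\frac c\beta\Big)+o_P(1)\le\frac{9\beta}{4\sigma}+o_P(1).$$
Dividing, we find
$$\frac{\|\hat g-g^*\|_A^2}{\|g^*\|_A^2}\ge\frac29\Big(1-\frac1\kappa\Big)^2\Big(\frac\sigma{\sigma+1}\Big)^2\rho(\sigma)^{2r}-o_P(1)\ge\frac1{18}\,\rho\big(\sqrt{\beta\kappa}\big)^{2r}-o_P(1).$$
For any $\varepsilon>\mathcal E(q,r)$, the procedure of Lemma 1 makes the expectation of this nonnegative ratio at most $\varepsilon^2$. Since $1/\sqrt{18}>1/5$, part (a) follows. ∎

### C.4 Proof of the upper bound

We use the following form of Gordon's inequalities. If $G\in\mathbb R^{n\times k}$ is standard Gaussian and $0\preceq D\preceq I$, then
$$\max_{\|x\|=1}\Big|\,\|D^{1/2}Gx\|-\sqrt{\operatorname{tr}D}\,\Big|\le\sqrt k+O_P(1),\tag{13}$$
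uniformly in $D$, $n$ and $k$. The upper side follows from $\mathbb E\|D^{1/2}G\|\le\sqrt{\operatorname{tr}D}+\sqrt k$ and Gaussian concentration. For the lower side, the Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015) gives
$$\mathbb P\Big(\min_{\|x\|=1}\|D^{1/2}Gx\|<t\Big)\le2\,\mathbb P\big(\|D^{1/2}h\|-\|h'\|\le t\big),$$
with independent standard Gaussian $h\in\mathbb R^n$ and $h'\in\mathbb R^k$. Concentration of these two norms then gives (13).

Fix $(H,y)$ with $y\ne0$, and draw $S$ as in Section 4.1. Let $V\in\mathbb R^{B\times k}$ be an orthonormal basis of $\ker S$. The preconditioner is
$$A_S=I+H_S^\top H_S=A-H^\top VV^\top H.$$
Every eigenvalue of $A^{-1}A_S$ other than $1$ is an eigenvalue of
$$W=I-V^\top HA^{-1}H^\top V=V^\top(I+HH^\top)^{-1}V.$$
Let $w_-$ and $w_+$ be the extreme eigenvalues of $W$, so that $1/\kappa\le w_-\le w_+\le1$.

The range of $V$ is distributed as the range of a Gaussian $G$ in $y^\perp\cong\mathbb R^n$. Let $D$ be the compression of $(I+HH^\top)^{-1}$ to $y^\perp$. Then $w_\pm$ are the extremes of $\|D^{1/2}Gx\|^2/\|Gx\|^2$. Applying (13) to $D$ and to $I$ gives
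$$\sqrt{w_+}\,(\sqrt n-\sqrt k)\le\sqrt{\operatorname{tr}D}+\sqrt k+O_P(1),\qquad\sqrt{\operatorname{tr}D}-\sqrt k\le\sqrt{w_-}\,(\sqrt n+\sqrt k)+O_P(1).$$
Eliminating $\operatorname{tr}D$ and using $w_+\le1$, we get $\sqrt{w_+}\le2\sqrt{w_-}+3\sqrt\beta+o_P(1)$. Hence, uniformly over instances,
$$\sqrt{w_+/w_-}\le2+3\sqrt{\beta\kappa}+o_P(1).\tag{14}$$

Run preconditioned CG from zero for $r$ iterations, using one Fisher query per iteration. Its error is the minimum of $\|P(A_S^{-1}A)g^*\|_A$ over polynomials $P$ of degree at most $r$ with $P(0)=1$ (Greenbaum, 1997). The operator $A_S^{-1}A$ is self-adjoint in the $A$ inner product, and its spectrum lies in $\{1\}\cup[1/w_+,1/w_-]\subset[1,\kappa]$.

Take $P(t)$ to be $1-t$ times the normalized Chebyshev polynomial of degree $r-1$ for $[1/w_+,1/w_-]$. This gives
$$\frac{\|\hat g-g^*\|_A}{\|g^*\|_A}\le2\kappa\,\rho\big(\sqrt{w_+/w_-}\big)^{r-1}.$$
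The choice $P=1$ shows that the relative error is also at most $1$. We may therefore take mean squares in the limit, and (14) proves part (b). ∎
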